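# Optimal Approximation of the Faithful Group Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Group Shapley Value (FGSV) values a data provider by the sum of the Data Shapley values of its points. Lee, Liu, Tang and Zhang showed that it can be approximated with $O(n\log^3 n)$ utility evaluations when the utility is deletion stable and second-order stable with exponent $\upsilon>0$. We determine the optimal number of evaluations under the same assumptions. At a fixed small error and a fixed group proportion, it is of order $\log^2 n$ for $\upsilon<1/2$, $\log^{3/2}n$ for $\upsilon=1/2$, and $\log^{4/3}n$ for $\upsilon>1/2$. Our upper and lower bounds also match in the group size, the error and the failure probability, down to polynomially small errors. The optimal estimator is unbiased and non-adaptive, and the lower bound holds for all adaptive randomized algorithms.

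## 1 Introduction

Data Shapley [1, 2, 3] divides the performance of a learned model among its training points. Payments, however, usually go to the owners of whole data sets. Lee et al. [4] showed that treating each owner as one player rewards owners who split into shell companies. Their remedy, FGSV, adds up the individual Shapley values within each group. Every utility evaluation trains a model, so the main cost of FGSV is the number of evaluations needed to approximate it.

Estimators for general games recover the whole vector of $n$ Shapley values with a number of evaluations roughly linear in $n$ [5, 6]. Recent work optimizes the leading mean squared error of such estimators [7]. For stable utilities, Theorem 3 of [4] approximates one FGSV directly with $O(n\log^3n)$ evaluations. This is the best bound we know to have been stated for FGSV under its assumptions.

Stability has also been exploited for individual values, by sampling small coalitions more often than large ones [8, 9, 10]. Section 3.1 shows that the size-weighted sampling of Ghorbani, Kim and Zou [8] carries over to FGSV and gives $O(\log^2n)$ evaluations. We therefore take this stronger bound as our benchmark. A separate line of work approximates Shapley values by population quantities [11, 12]. It requires randomly sampled data and a utility of a specified smooth form, whereas we consider a fixed data set and a black-box utility.

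We give an algorithm that improves on the benchmark and prove that its cost is optimal up to a constant factor. For fixed small error, failure probability and group proportion, the numbers of evaluations compare as follows.

| | $0<\upsilon<1/2$ | $\upsilon=1/2$ | $\upsilon>1/2$ |
|---|---|---|---|
| Lee et al. [4] | $O(n\log^3n)$ | $O(n\log^3n)$ | $O(n\log^3n)$ |
| Size-weighted sampling, after [8] | $O(\log^2n)$ | $O(\log^2n)$ | $O(\log^2n)$ |
| **This paper** | $\Theta(\log^2n)$ | $\Theta(\log^{3/2}n)$ | $\Theta(\log^{4/3}n)$ |

The middle column is the exponent satisfied by regularized empirical risk minimization. The gain is larger at higher accuracy, where the dependence on $n$ disappears altogether.

We use several classical tools: Landau's interpolation argument [13], multilevel Monte Carlo [14], and Bakhvalov's method for lower bounds [15]. Kunsch and Rudolf [16] combined stratification with Bakhvalov's method to obtain the sharp dependence on the failure probability in numerical integration, and we follow them on that point. To our knowledge, the continuity bound of Lemma 2, the estimators of Section 3.2, the hard utilities of Appendix A.4 and the resulting rates are new.

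## 2 Preliminaries: faithful group values and stable utilities

**Faithful Group Shapley Value.** Let $\mathcal D=(z_1,\dots,z_n)\in\mathcal Z^n$ with $n\ge2$. A utility $U$ is a real function on finite multisets of points of $\mathcal Z$. We identify an index $i\in[n]$ with $z_i$ and write $+$ for multiset union. For a group $S_0\subset[n]$,

$$
\mathrm{SV}(i)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\{U(S+i)-U(S)\},\qquad \mathrm{FGSV}(S_0)=\sum_{i\in S_0}\mathrm{SV}(i).
$$

We put $s_0=|S_0|$ and $\alpha_0=s_0/n$, and assume $0<s_0<n$.

**Stable utilities.** Fix $\upsilon>0$. Let $\mathcal U_\upsilon$ be the class of utilities that satisfy the following conditions for all multisets $S$ and all points of $\mathcal Z$.

**Assumption 1 (Boundedness).** $|U(S)|\le1$.

**Assumption 2 (Deletion stability).** $|U(S+z)-U(S)|\le 1/(|S|+1)$.

**Assumption 3 (Second-order stability).** For $S\ne\varnothing$,

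$$
|U(S+y+z)-U(S+y'+z)-U(S+y+z')+U(S+y'+z')|\le |S|^{-(3/2+\upsilon)}.
$$

These are the hypotheses behind Theorem 3 of [4], with $U$ rescaled so that the constants equal one. As in [4], they range over all $S\in\mathcal Z^s$, so repeated points are allowed.

**Approximation and cost.** An estimator is an *$(\epsilon,\delta)$-approximation* if its absolute error is at least $\epsilon$ with probability at most $\delta$. Its cost is the largest number of utility evaluations it can make. Throughout, $0<\delta\le1/4$. The group size, error and failure probability enter our rates only through

$$
M:=\max\Big\{1,\ \frac{\alpha_0^2(1-\alpha_0)^2}{\epsilon^2}\log\frac1\delta\Big\}.
$$

We write $\log_+x=\max\{0,\log x\}$. Constants hidden by $O$, $\lesssim$ and $\asymp$ depend only on $\upsilon$, unless stated otherwise.

## 3 Our method

### 3.1 An exact swap formula for FGSV

Define the *swap effect* $\Delta_{i,i'}(R):=U(R+i)-U(R+i')$. For $1\le s\le n-1$ and nonempty $A\subseteq[n]$, let

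$$
\psi_s(i):=\binom{n-2}{s-1}^{-1}\sum_{S\subseteq[n]:\,|S|=s,\ i\in S}U(S),\qquad \psi_s(A):=\frac1{|A|}\sum_{i\in A}\psi_s(i).
$$

For $i\neq i'$, the sets containing both indices cancel in the difference, so

$$
\psi_s(i)-\psi_s(i')=\mathbb E\,\Delta_{i,i'}(R),\tag{1}
$$

where $R$ is a uniform $(s-1)$-subset of $[n]\setminus\{i,i'\}$. By Assumption 2, each swap effect in (1) has absolute value at most $2/s$. Summing the pairwise difference formula of Jia et al. [3] over the group gives the following identity.

**Lemma 1.** *Let $D(s):=\psi_s(S_0)-\psi_s(S_0^c)$ and $\kappa:=\frac n{n-1}\alpha_0(1-\alpha_0)$. For every utility,*

$$
\mathrm{FGSV}(S_0)=\alpha_0\{U([n])-U(\varnothing)\}+\kappa\,\Phi,\qquad \Phi:=\sum_{s=1}^{n-1}D(s).
$$

Replacing $S_0$ by its complement only changes the sign of $\Phi$. We therefore assume $s_0\le n/2$ from now on.

Divide the coalition sizes into blocks $I_j:=\{2^j,\dots,2^{j+1}-1\}\cap[n-1]$, for $0\le j\le\log_2(n-1)$, and put $\Phi_j:=\sum_{s\in I_j}D(s)$. When $j$ is fixed we write $b=2^j$.

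**Key observation 1.** *Each block sum $\Phi_j$ is the mean of a random variable that is bounded by $2$ and costs two evaluations.*

Indeed, draw $s\in I_j$, $i\in S_0$ and $i'\in S_0^c$ uniformly, draw $R$ as in (1), and return $|I_j|\Delta_{i,i'}(R)$. We call the average of $m$ independent copies the *plain estimator* of $\Phi_j$. Using it on every block with $m\asymp M\log n$ gives, by Hoeffding's inequality, an $(\epsilon,\delta)$-approximation of cost $O(M\log^2n)$. This is the benchmark of Section 1. It does not use Assumption 3.

### 3.2 An optimal approximation algorithm for FGSV

Assumption 3 compares only coalitions of equal size. Combined with Assumption 2, it also links different sizes.

**Key observation 2.** *The two stability conditions together force the mean swap effect to vary slowly with the coalition size.*

Many successive swaps have nearly equal effects by Assumption 3, and their total effect changes slowly with the size by Assumption 2. To quantify this, define

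$$
h_j:=b^{1/2-\upsilon},\qquad \omega_j(u):=u+\sqrt{h_ju}.
$$

**Lemma 2.** *Let $U\in\mathcal U_\upsilon$, $j\ge2$ and $s,s'\in I_j$. For all $i,i'\in[n]$,*

$$
\big|\{\psi_s(i)-\psi_s(i')\}-\{\psi_{s'}(i)-\psi_{s'}(i')\}\big|\lesssim b^{-1}\,\omega_j(|s-s'|/b).
$$

The transition at $\upsilon=1/2$ arises here, because $h_j$ grows with $j$ exactly when $\upsilon<1/2$. Lemma 2 suggests stratifying the sizes within a block. Stratification alone is not enough, since the random choice of $i$ and $i'$ contributes noise as large as the swap effect itself. We remove this noise in three steps.

**Key observation 3.** *Swapping many points at once averages over those points, and four more evaluations cancel the resulting bias exactly.*

**Corrected batch swaps.** Let $4\le b\le n/4$ and $s\in I_j$. Take disjoint sets $A=\{i_1,\dots,i_k\}$ and $B=\{i'_1,\dots,i'_k\}$ with $1\le k\le2\sqrt b$. Draw a uniform ordering of $[n]$ and an independent uniform $\ell\in[k]$. Let

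- $R$ be the first $s-k$ indices outside $A\cup B$;
- $R'$ be the first $s-1$ indices outside $\{i_\ell,i'_\ell\}$;
- $R_\ell:=R\cup\{i_1,\dots,i_{\ell-1}\}\cup\{i'_{\ell+1},\dots,i'_k\}$.

We estimate $\psi_s(A)-\psi_s(B)$ with six evaluations by

$$
\widehat\psi_s(A,B):=\frac{U(R\cup A)-U(R\cup B)}k+\Delta_{i_\ell,i'_\ell}(R')-\Delta_{i_\ell,i'_\ell}(R_\ell).\tag{2}
$$

**Doubling.** A small group cannot fill a large batch, so we enlarge the batch by repeated doubling. Given an integer $1\le K\le\sqrt b$, put $k_0=\min\{s_0,K\}$. Let $r\ge1$ be the least integer with $(2^r-1)k_0\ge K$. Draw a uniform $k_0$-subset $A_0$ of $S_0$. Independently, draw uniformly at random disjoint sets $B_0,\dots,B_{r-1}\subseteq S_0^c$ with $|B_\ell|=2^\ell k_0$. Set $A_{\ell+1}=A_\ell\cup B_\ell$. We estimate $D(s)$ by

$$
X_K(s):=\frac1{2(1-2^{-r})}\sum_{\ell=0}^{r-1}\widehat\psi_s(A_\ell,B_\ell).\tag{3}
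$$

In a difference $X_K(s)-X_K(s')$, both terms use the same sets $A_\ell,B_\ell$. Given these sets, all calls to (2) are independent.

**Multilevel stratification.** Using a large $K$ in every stratum would cost an extra factor $\log K$. We use it in only a few strata and reach the others through differences. Let $m$ be a power of two, and let $W$ be the largest power of two not exceeding $\min\{m,j\}$. For $q=0,\dots,m-1$, draw $V_q$ uniformly from $[0,1)$ and set

$$
t_q=\lfloor b+b(q+V_q)/m\rfloor,\qquad w_q=\gcd(q,W),\qquad K_q=\min\{w_q^4,\lfloor\sqrt b\rfloor\}.
$$

With fresh randomness for each $q$, define

$$
Y_q:=\begin{cases}X_{K_q}(t_q),&w_q=W,\\ X_{K_q}(t_q)-X_{K_q}(t_{q-w_q}),&w_q<W,\end{cases}
\qquad \widehat\Phi_j:=\frac bm\sum_{q=0}^{m-1}w_qY_q.\tag{4}
$$

It remains to allocate the budget among the blocks.

> **Algorithm 1: Approximate $\mathrm{FGSV}(S_0)$**
>
> **Require:** $\mathcal D$, $S_0$, $\epsilon$, $\delta$, $\upsilon$, and a constant $C\ge1$.
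>
> 1. Let $\mathcal J=\{j:4\le2^j\le n/4,\ h_j\le M\}$ and $H=\sum_{j\in\mathcal J}h_j^{1/3}$. Let $J$ be the number of blocks outside $\mathcal J$.
> 2. For $j\in\mathcal J$, compute $\widehat\Phi_j$ by (4), where $m=m_j$ is the least power of two that is at least
> $$C\big\{Mj^{-3/2}+(M\log n)^{1/3}+(MH)^{1/2}h_j^{1/3}\big\}.$$
> 3. For $j\notin\mathcal J$, let $\widehat\Phi_j$ be the plain estimator with $m_j=\lceil CJM\rceil$. All blocks are sampled independently.
> 4. **Return** $\alpha_0\{U([n])-U(\varnothing)\}+\kappa\sum_j\widehat\Phi_j$.

The algorithm evaluates $U$ only on subsets of $\mathcal D$, and it can choose all of them before any model is trained.

### 3.3 Computational complexity

Define

$$
\mathcal Q_\upsilon(n,M):=\begin{cases}
M\,\{1+\log_+(n^{1/2-\upsilon}/M)\}^2,&0<\upsilon<1/2,\\[2pt]
M+M^{1/2}(\log n)^{3/2},&\upsilon=1/2,\\[2pt]
M+M^{1/3}(\log n)^{4/3},&\upsilon>1/2.
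\end{cases}
$$

**Theorem 1 (Upper bound).** *For every $\upsilon>0$ there is a constant $C$ with the following property. For all $n$, $\mathcal D$, $S_0$, $\epsilon>0$, $\delta\le1/4$ and $U\in\mathcal U_\upsilon$, Algorithm 1 returns an unbiased $(\epsilon,\delta)$-approximation of $\mathrm{FGSV}(S_0)$ using $O(\mathcal Q_\upsilon(n,M))$ utility evaluations.*

**Theorem 2 (Lower bound).** *For every $\upsilon>0$ and $a\ge1$ there are constants $c,c',n_0>0$ with the following property. Let $\mathcal D$ consist of $n\ge n_0$ distinct points, let $S_0$ be any group, and suppose that*

$$
\epsilon\le c\,\alpha_0(1-\alpha_0),\qquad\delta\le1/4,\qquad M\le n^a.
$$

*Then every randomized algorithm that returns an $(\epsilon,\delta)$-approximation of $\mathrm{FGSV}(S_0)$ for all $U\in\mathcal U_\upsilon$ has cost at least $c'\mathcal Q_\upsilon(n,M)$. This holds even if the algorithm is adaptive and may evaluate $U$ on arbitrary multisets.*

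For comparison, the full bound in the proof of Theorem 3 of [4] is

$$
O\Big(\epsilon^{-2-4/\upsilon}\log\frac n\delta+n+n\,\frac{\alpha_0^2(1-\alpha_0)^2}{\epsilon^2}(\log n)^2\log\frac n\delta\Big).
$$

Theorem 1 removes both the factor $n$ and the term $\epsilon^{-2-4/\upsilon}$. The two theorems have three further consequences.

**No dependence on $n$ at high accuracy.** We have $\mathcal Q_\upsilon\asymp M$ once $M\ge n^{1/2-\upsilon}$, $M\ge\log^3n$ or $M\ge\log^2n$, in the three cases respectively. The saving over the benchmark $M\log^2n$ is then the whole factor $\log^2n$.

**Individual values.** Take $s_0=1$ and $\epsilon=\eta/n$ with $\eta$ small. Then $M\asymp\eta^{-2}\log(1/\delta)$, and the theorems give the optimal cost of estimating the rescaled value $n\,\mathrm{SV}(i)$ to error $\eta$.

**Deletion stability alone.** Suppose Assumption 3 is dropped, and fix $\eta>0$. Theorem 2 with $\upsilon=\eta/2$ shows that the benchmark $M\log^2n$ is optimal when $M\le n^{1/2-\eta}$, under the other conditions of that theorem.

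### 3.4 Examples at the critical exponent

**Regularized empirical risk minimization.** Let $U(S)=u(\hat\theta_S)$, where $\hat\theta_S$ minimizes the average loss on $S$ plus a fixed ridge penalty. Suppose the loss is convex with bounded continuous derivatives up to order three, and $\nabla u$ is bounded and Lipschitz. Proposition 3 of [4] gives Assumption 3 with $\upsilon=1/2$, up to scaling. By strong convexity, $\hat\theta_S$ is bounded and moves by $O(1/(|S|+1))$ when a point is added [17]. This gives the other two assumptions.

**Smooth functions of a mean embedding.** As in [11], let $U(S)=F(|S|^{-1}\sum_{z\in S}\varphi(z))$ and $U(\varnothing)=F(0)$, with $\varphi$ bounded and $\nabla F$ bounded and Lipschitz. Then $U$ is bounded, and adding a point moves the mean by $O(1/(|S|+1))$. The four means in Assumption 3 form a parallelogram with sides $O(1/|S|)$, so the mixed difference is $O(|S|^{-2})$.

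In both examples $O(M+M^{1/2}\log^{3/2}n)$ evaluations suffice, with constants depending on the model.

## 4 Conclusion and discussion

We have determined, up to constant factors, how many utility evaluations are needed to approximate FGSV under the stability assumptions of [4]. At fixed accuracy, second-order stability lowers the order of the cost exactly when $\upsilon\ge1/2$.

The results are theoretical. We have not optimized the constants or run experiments, and the plain estimator may be preferable at moderate $n$. The lower bound concerns the whole class $\mathcal U_\upsilon$, so it does not rule out faster methods that use gradients or the structure of a particular learner, such as [12]. It also leaves open the optimal cost for errors above $c\,\alpha_0(1-\alpha_0)$ and for superpolynomial $M$.

## A Proofs

### A.1 Proof of Lemma 1

Fix $i\ne i'$. A set containing both indices or neither has the same coefficient in $\mathrm{SV}(i)$ as in $\mathrm{SV}(i')$. For an $(s-1)$-subset $R$ of $[n]\setminus\{i,i'\}$, the coefficient of $U(R+i)$ in $\mathrm{SV}(i)-\mathrm{SV}(i')$ is

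$$
\frac{(s-1)!\,(n-s)!+s!\,(n-s-1)!}{n!}=\frac1{n-1}\binom{n-2}{s-1}^{-1}.
$$

The coefficient of $U(R+i')$ is its negative. By (1),

$$
\mathrm{SV}(i)-\mathrm{SV}(i')=\frac1{n-1}\sum_{s=1}^{n-1}\{\psi_s(i)-\psi_s(i')\}.
$$

Sum over $i\in S_0$ and $i'\in S_0^c$. Since all Shapley values add up to $U([n])-U(\varnothing)$, we obtain

$$
n\,\mathrm{FGSV}(S_0)-s_0\{U([n])-U(\varnothing)\}=\frac{s_0(n-s_0)}{n-1}\,\Phi.
$$

Dividing by $n$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $\lambda=(b/2)^{-(3/2+\upsilon)}$. Let $s\in I_j$, and let $R,R'$ be multisets of size $s-1$ that differ by at most $d$ replacements. Since $s-2\ge b/2$, applying Assumption 3 once per replacement gives

$$
|\Delta_{i,i'}(R)-\Delta_{i,i'}(R')|\le d\lambda.\tag{5}
$$

To prove the lemma, we may assume $i\ne i'$ and $d:=s'-s>0$. Let $R\subset R'$ be the first $s-1$ and the first $s'-1$ entries of a uniform ordering of $[n]\setminus\{i,i'\}$. By (1), it suffices to bound $|\Delta_{i,i'}(R)-\Delta_{i,i'}(R')|$.

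Fix an integer $1\le p\le b$. Remove the same $p-1$ elements of $R$ from both sets, obtaining $T\subset T'$. Write $p\cdot i$ for $p$ copies of $i$. Telescoping gives

$$
F(T):=\frac{U(T+p\cdot i)-U(T+p\cdot i')}p=\frac1p\sum_{\ell=1}^p\Delta_{i,i'}\big(T+(\ell-1)\cdot i+(p-\ell)\cdot i'\big).
$$

Each argument on the right is within $p-1$ replacements of $R$. Hence $|F(T)-\Delta_{i,i'}(R)|\le(p-1)\lambda$ by (5), and the same bound holds for $T'$ and $R'$. Assumption 2 gives $|F(T)-F(T')|\le2d/(pb)$. Therefore

$$
|\Delta_{i,i'}(R)-\Delta_{i,i'}(R')|\le2(p-1)\lambda+\frac{2d}{pb}.
$$

With $p=\min\{b,\lceil\sqrt{d/(b\lambda)}\rceil\}$, the right side is at most $2d/b^2+4\sqrt{d\lambda/b}$. Since $b^2\lambda\asymp h_j$, this is $O(b^{-1}\omega_j(d/b))$. ∎

### A.3 Proof of Theorem 1

A random variable $X$ has *proxy* $v$ if $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2v/2}$ for all real $\theta$. We use the following standard facts.

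- **(F1)** If $|X|\le x$, then $X$ has proxy $x^2$. If $X$ has proxy $v$, then $\mathbb P(|X-\mathbb EX|\ge\eta)\le2e^{-\eta^2/(2v)}$.
- **(F2)** Proxies of independent summands add. A sum of two arbitrary variables with proxies $v_1,v_2$ has proxy $2(v_1+v_2)$.
- **(F3)** If $\mathbb E[X\mid\mathcal F]$ has proxy $v_1$, and $X$ has the deterministic proxy $v_2$ conditionally on $\mathcal F$, then $X$ has proxy $v_1+v_2$.
- **(F4)** Let $R$ be a uniform $k$-subset of a finite set. If replacing one element changes $f(R)$ by at most $x$, then $f(R)$ has proxy $kx^2$.

For (F4), reveal the elements of $R$ one at a time. Transposing two candidates for the next element matches their possible completions and changes $R$ by at most one replacement. The martingale increments are thus bounded by $x$, and (F1) and (F3) apply.

In the next three lemmas, $U\in\mathcal U_\upsilon$, $4\le b\le n/4$ and $s,s'\in I_j$. Their proofs are in Appendix A.3.1.

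**Lemma 3 (Batch swaps).** *The estimator (2) has mean $\psi_s(A)-\psi_s(B)$ and proxy $O(b^{-2-2\upsilon})$.*

**Lemma 4 (Doubling).** *The estimator $X_K(s)$ costs $O(1+\log K)$ evaluations and has mean $D(s)$. Up to constant factors, $bX_K(s)$ and $b\{X_K(s)-X_K(s')\}$ have the respective proxies*

$$
\frac1K+jb^{-2\upsilon}\qquad\text{and}\qquad\frac{\min\{1,\omega_j(|s-s'|/b)\}^2}K+jb^{-2\upsilon}.
$$

**Lemma 5 (One block).** *The estimator (4) costs $O(m)$ evaluations, has mean $\Phi_j$, and has proxy*

$$
O\big(m^{-3}+h_jm^{-2}+j^{-3}m^{-1}\big).
$$

**Proof of Theorem 1.** Unbiasedness follows from Lemma 1, Key observation 1 and Lemma 5.

*Accuracy.* Each plain estimator has proxy $4/m_j$, so the $J$ blocks outside $\mathcal J$ contribute at most $4/(CM)$ in total. There are $O(\log n)$ blocks in $\mathcal J$, and the three terms in the definition of $m_j$ give

$$
\sum_{j\in\mathcal J}\frac1{j^3m_j}\le\frac{\sum_{j\ge2}j^{-3/2}}{CM},\qquad
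\sum_{j\in\mathcal J}\frac1{m_j^3}\lesssim\frac1{CM},\qquad
\sum_{j\in\mathcal J}\frac{h_j}{m_j^2}\le\sum_{j\in\mathcal J}\frac{h_j^{1/3}}{CMH}\le\frac1{CM}.
$$

Thus $\sum_j\widehat\Phi_j$ has proxy $O(1/(CM))$. Choose $C$ so that this proxy is at most $1/(12M)$. Since $\kappa\le2\alpha_0(1-\alpha_0)$, (F1) bounds the failure probability by

$$
2\exp(-6M\epsilon^2/\kappa^2)\le2\delta^{3/2}\le\delta.
$$

*Cost.* If $\mathcal J\neq\varnothing$, then $M\log n\ge1$, so rounding up to a power of two at most doubles $m_j$. The total cost is therefore

$$
O\big(M+M^{1/3}(\log n)^{4/3}+M^{1/2}H^{3/2}+J^2M\big).\tag{6}
$$

At most four blocks violate $4\le2^j\le n/4$.

If $\upsilon\ge1/2$, then $h_j\le1\le M$ for all $j$, so $J\le4$. Moreover, $H\lesssim1$ for $\upsilon>1/2$ and $H\lesssim\log n$ for $\upsilon=1/2$. In both cases (6) is $O(\mathcal Q_\upsilon)$.

If $\upsilon<1/2$, then $h_j$ increases geometrically and is at most $n^{1/2-\upsilon}$. Hence $H\lesssim M^{1/3}$ and $J\lesssim1+\log_+(n^{1/2-\upsilon}/M)$. It remains to bound the second term of (6). If $M\ge n^{(1/2-\upsilon)/2}$, that term is $O(M)$. Otherwise $\mathcal Q_\upsilon\gtrsim M\log^2n$, which dominates it. ∎

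#### A.3.1 Technical lemmas used in the proof of Theorem 1

**Proof of Lemma 3.** The sets in (2) exist because $k\le2\sqrt b\le b\le s$ and $s+k\le3b\le n$. Telescoping gives

$$
F(R):=\frac{U(R\cup A)-U(R\cup B)}k=\frac1k\sum_{\ell=1}^k\Delta_{i_\ell,i'_\ell}(R_\ell).
$$

So the first and third terms of (2) cancel in expectation. By (1), the second term has mean $\psi_s(A)-\psi_s(B)$.

By (5) and the last display, replacing one element of $R$ changes $F(R)$ by at most $\lambda$. By (F4), $F(R)$ has proxy $2b\lambda^2$.

The set $R'$ contains at most $2k-2$ indices from $A\cup B$. Its other members, of which there are at least $s-2k+1$, are the earliest indices outside $A\cup B$. Hence $|R\setminus R'|\le k-1$ and $|R_\ell\setminus R'|\le2k-2$. Both $R_\ell$ and $R'$ have size $s-1$, so (5) bounds the difference of the last two terms in (2) by $2k\lambda$. By (F1) and (F2), the estimator has proxy $O((b+k^2)\lambda^2)=O(b^{-2-2\upsilon})$. ∎

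**Proof of Lemma 4.** Minimality of $r$ gives $2^{r-1}k_0<2K$. Hence $r\le2+\log_2K\lesssim j$, and every batch has size at most $2\sqrt b$. The union $B=\bigcup_\ell B_\ell$ satisfies $K\le|B|<3K\le n/2$, so it fits inside $S_0^c$. The cost is $6r$.

Since $|A_\ell|=|B_\ell|$, we have $\psi_s(A_\ell)-\psi_s(B_\ell)=2\{\psi_s(A_\ell)-\psi_s(A_{\ell+1})\}$. Also, $\psi_s(A_r)=2^{-r}\psi_s(A_0)+(1-2^{-r})\psi_s(B)$. Lemma 3 and telescoping therefore give

$$
\mathbb E[X_K(s)\mid A_0,B_0,\dots,B_{r-1}]=\psi_s(A_0)-\psi_s(B).\tag{7}
$$

The sets $A_0$ and $B$ are independent uniform subsets of $S_0$ and $S_0^c$, so $\mathbb EX_K(s)=D(s)$. Given the sets, Lemma 3 shows that both $X_K(s)$ and $X_K(s)-X_K(s')$ have proxy $O(jb^{-2-2\upsilon})$.

Let $\chi$ be a function on $[n]$ whose values lie in an interval of length $x$. By (F4), its average over $B$ has proxy $x^2/K$. So does its average over $A_0$, because either $|A_0|=K$ or $A_0=S_0$ is deterministic. For $\chi=\psi_s$ we may take $x=2/b$, by (1). For $\chi=\psi_s-\psi_{s'}$ we may take $x\lesssim b^{-1}\min\{1,\omega_j(|s-s'|/b)\}$, by (1) and Lemma 2. Combining these bounds with (7) and (F3) proves the lemma. ∎

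**Proof of Lemma 5.** For each power of two $w\le W$, at most $m/w$ indices have $w_q=w$. By Lemma 4 the cost is $O(\sum_w(m/w)(1+\log w))=O(m)$.

Call $q$ a root if $w_q=W$. Otherwise give it the parent $q-w_q$, obtained by setting its lowest nonzero binary digit to zero. In this forest, the descendants of $q$, including itself, are $q,\dots,q+w_q-1$. Write each $D(t_q)$ as the value at its root plus the differences along the path from that root. Summing over $q$ gives

$$
\sum_qD(t_q)=\sum_{q:\,w_q=W}w_qD(t_q)+\sum_{q:\,w_q<W}w_q\{D(t_q)-D(t_{q-w_q})\}.
$$

Hence, by Lemma 4,

$$
\mathbb E[\widehat\Phi_j\mid t_0,\dots,t_{m-1}]=\frac bm\sum_qD(t_q).\tag{8}
$$

For a uniformly chosen $q$, the size $t_q$ is uniform on $I_j$. So (8) has mean $\Phi_j$.

Since $b$ and $m$ are powers of two, the possible values of a given $t_q$ differ by at most $b/m$. Write $\omega=\omega_j(1/m)$. By Lemma 2, each $D(t_q)$ lies in an interval of length $O(\omega/b)$. The $t_q$ are independent, so (8) has proxy $O(\omega^2/m)$.

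Now condition on all the $t_q$, and put $\rho=jb^{-\min\{2\upsilon,1/2\}}$. We have $1/K_q\le w_q^{-4}+2b^{-1/2}$. For a non-root, $|t_q-t_{q-w_q}|\le2w_qb/m+1$. Since $\omega_j$ is increasing and subadditive,

$$
\omega_j(|t_q-t_{q-w_q}|/b)\le2w_q\omega+\omega_j(1/b)\lesssim w_q\omega+b^{-1/4}.
$$

By Lemma 4, $bY_q$ therefore has conditional proxy $O(\omega^2/w_q^2+\rho)$ for a non-root and $O(W^{-4}+\rho)$ for a root. The $Y_q$ are conditionally independent. Up to a constant, $\widehat\Phi_j$ thus has conditional proxy

$$
\frac1{m^2}\Big\{\sum_{w<W}\frac mw\,w^2\Big(\frac{\omega^2}{w^2}+\rho\Big)+\frac mW\,W^2(W^{-4}+\rho)\Big\}\lesssim\frac{\omega^2+W^{-3}+W\rho}m,
$$

where the sum runs over powers of two. Finally,

$$
\omega^2\lesssim m^{-2}+h_j/m,\qquad W^{-3}\lesssim m^{-3}+j^{-3},\qquad W\rho\le j^22^{-j\min\{2\upsilon,1/2\}}\lesssim j^{-3}.
$$

An application of (F3) completes the proof. ∎

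### A.4 Proof of Theorem 2

Here constants may depend on $\upsilon$ and $a$, but not on $c$, which is chosen last. Put $\Lambda=\log(1/\delta)>1$. For $c\le1$, the hypothesis on $\epsilon$ gives

$$
M=\alpha_0^2(1-\alpha_0)^2\epsilon^{-2}\Lambda\ge\Lambda/c^2.\tag{9}
$$

Write $\Phi(f)$ for the value of $\Phi$ at the utility $f$. It is linear in $f$. Call $f_1,\dots,f_P$ a *hard family of mass $\mu>0$* if

1. the $f_p$ have pairwise disjoint supports and vanish at $\varnothing$ and $[n]$;
2. $\sum_p\xi_pf_p\in\mathcal U_\upsilon$ for every $\xi\in[-1,1]^P$;
3. $|\Phi(f_p)|\ge\mu$ for every $p$.

These conditions are unchanged when $S_0$ is replaced by its complement, so we may still assume $s_0\le n/2$. The next lemma is a version of the argument in [15, 16].

**Lemma 6 (Hidden signs).** *Suppose there is a hard family of size $P$ and mass $\mu$ with $P\ge72\Lambda$ and $\mu^2PM\ge441$. Then every algorithm as in Theorem 2 has cost greater than $P/2$.*

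We apply it to two constructions. All three lemmas are proved in Appendix A.4.1.

**Lemma 7 (Small coalitions).** *There is $c_1\in(0,1]$ such that, for all large $n$ and every integer $1\le P\le n^a$, a hard family of size $P$ and mass $c_1/P$ exists.*

**Lemma 8 (Many scales).** *There is $c_2\in(0,1]$ with the following property. Take $J$ blocks with $4\le b\le n/2$, and a power of two $m$ that is at most each of their lengths $b$. There is a hard family of size $Jm$ and mass*

- *$c_2m^{-1}$, if $\upsilon<1/2$ and $m\le h_j$ on each chosen block;*
- *$c_2m^{-3/2}$, if $\upsilon=1/2$;*
- *$c_2m^{-2}$, if $\upsilon>1/2$.*

**Proof of Theorem 2.** Each family below has size $P\gtrsim M$. By (9), taking $c$ small ensures that $P\ge72\Lambda$ and that every quantity we round down to define $P$ or $m$ is at least one. It remains to check $\mu^2PM\ge441$.

*Step 1: the term $M$.* Apply Lemma 7 with $P=\lfloor c_1^2M/441\rfloor\le n^a$. Then $\mu^2PM=c_1^2M/P\ge441$, so the cost is $\gtrsim M$.

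*Step 2: $\upsilon<1/2$.* Let $x=\log_2(n^{1/2-\upsilon}/M)$. If $x<8$, then $\mathcal Q_\upsilon\asymp M$ and Step 1 suffices. Otherwise put $J=\lfloor x/2\rfloor$ and take the $J$ largest blocks with $b\le n/2$. Each has $b>n2^{-J-1}\ge n^{3/4}/2$, and

$$
h_j\ge n^{1/2-\upsilon}2^{-(J+1)/2}\ge M2^{x-J}\ge MJ.
$$

Let $m$ be the largest power of two not exceeding $c_2^2JM/441$. Then $m\le h_j\le b$, so Lemma 8 applies and $\mu^2PM=c_2^2JM/m\ge441$. The cost exceeds $Jm/2\gtrsim J^2M\asymp\mathcal Q_\upsilon$.

*Step 3: $\upsilon\ge1/2$.* Put $r=2$ if $\upsilon=1/2$ and $r=3$ otherwise. Then $\mathcal Q_\upsilon=M+T$, where $T=M^{1/r}(\log n)^{1+1/r}$. If $T\le M$, Step 1 suffices. Otherwise $M\le\log^3n$.

Take the $J\asymp\log n$ blocks with $\sqrt n\le b\le n/2$. Let $m$ be the largest power of two not exceeding $(c_2^2JM/441)^{1/r}$. Then $m\lesssim\log^2n$, so $m\le\sqrt n$ for large $n$. Lemma 8 gives mass $\mu=c_2m^{-(r+1)/2}$, and hence $\mu^2PM=c_2^2JM/m^r\ge441$. The cost exceeds $Jm/2\asymp T\asymp\mathcal Q_\upsilon$. ∎

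#### A.4.1 Technical lemmas used in the proof of Theorem 2

**Proof of Lemma 6.** Multiplying each $f_p$ by a number in $[-1,1]$, we may assume $\Phi(f_p)=\mu$. Let $U=\sum_p\xi_pf_p$ with independent uniform signs $\xi_p$. By Lemma 1, $\mathrm{FGSV}(S_0)=\kappa\mu\sum_p\xi_p$. By (9) and the hypothesis,

$$
\epsilon\le\kappa\sqrt{\Lambda/M}\le\kappa\mu\sqrt{P\Lambda}/21.
$$

Suppose an algorithm has cost at most $P/2$, and fix its internal randomness. Each query lies in at most one support, so revealing the corresponding sign determines the answer. At the end, reveal further signs until exactly $\lfloor P/2\rfloor$ are known.

Given this information, the other signs are still independent and uniform. The error equals $y-\kappa\mu Z$, where $y$ is fixed and $Z$ is a sum of $\lceil P/2\rceil$ independent signs. By symmetry of $Z$, the conditional failure probability is at least $\mathbb P(Z\ge\sqrt{P\Lambda}/21)$, whatever the sign of $y$.

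Let $Z_d$ be a sum of $d\ge36$ independent signs. Its atoms are spaced two apart and each has probability at most $d^{-1/2}$. So $\mathbb P(|Z_d|<\sqrt d/6)\le1/6+d^{-1/2}\le1/3$, and $\mathbb P(Z_d\ge\sqrt d/6)\ge1/3$.

Put $k=\lfloor\log_4(1/\delta)\rfloor\ge1$, so that $\Lambda/3\le k\le\Lambda$. Split the signs in $Z$ into $k$ batches, each of size at least $\max\{36,P/(4k)\}$. With probability at least $3^{-k}>\delta$, every batch reaches its threshold. In that event

$$
Z\ge\sqrt{kP}/12\ge\sqrt{P\Lambda}/21.
$$

Averaging over the signs and the internal randomness shows that the algorithm fails with probability greater than $\delta$ for some $U\in\mathcal U_\upsilon$. ∎

**Proof of Lemma 7.** Let $d=\lceil a\rceil+1$ and $\gamma=d^{-(3/2+\upsilon)}/4$. For large $n$, the number $N=\binom{n-s_0}d$ of $d$-subsets of $S_0^c$ is at least $n^a$. Choose $P$ disjoint collections of these subsets, each with $\lfloor N/P\rfloor\ge N/(2P)$ members. Let $f_p$ equal $\gamma$ on the $p$-th collection and zero on every other multiset.

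Any combination with coefficients in $[-1,1]$ is bounded by $\gamma$ and supported on size $d$. It lies in $\mathcal U_\upsilon$ because $\gamma\le1/(d+1)$ and $4\gamma=d^{-(3/2+\upsilon)}$.

Each $d$-subset of $S_0^c$ has coefficient $-\frac d{n-s_0}\binom{n-2}{d-1}^{-1}$ in $\Phi$. Since $s_0\le n/2$, for large $n$ we get

$$
|\Phi(f_p)|\ge\frac\gamma{2P}\binom{n-s_0-1}{d-1}\Big/\binom{n-2}{d-1}\ge\frac{3^{1-d}\gamma}{2P}.\qquad∎
$$

**Proof of Lemma 8.** Split each chosen block into $m$ intervals of $\ell=b/m$ consecutive sizes. On that block, choose a function $g$ and a width $w$ as follows:

$$
(g,w)=\begin{cases}(\tanh,\ b^{1/2+\upsilon}),&\upsilon<1/2,\\ (\tanh,\ b/\sqrt m),&\upsilon=1/2,\\ (\text{identity},\ b),&\upsilon>1/2.\end{cases}
$$

In all three cases,

$$
w\ge\sqrt b,\qquad0<g'\le1,\qquad\frac{\min\{\ell,w\}}{w^2}\sup|g''|\le b^{-1/2-\upsilon}.\tag{10}
$$

For a multiset $S$, let $y(S)$ be the number of its elements that belong to the group $S_0$, counted with multiplicity, minus $\alpha_0|S|$. Put $\gamma=2^{-4-\upsilon}$. For each interval $I$, define

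$$
\tau_I(s):=\min\{w,\operatorname{dist}(s,\mathbb Z\setminus I)\},\qquad f_I(S):=\frac\gamma b\,\tau_I(|S|)\,g\big(y(S)/w\big).
$$

The function $f_I$ is supported on sizes in $I\subseteq[n-1]$. So the supports are disjoint and avoid $\varnothing$ and $[n]$. Also, $\tau_I$ is $1$-Lipschitz and at most $\min\{\ell,w\}$, and $|g(y(S)/w)|\le2$ whenever $|S|\le2b$. Let $U=\sum_I\xi_If_I$ with $|\xi_I|\le1$.

*Assumption 1.* At most one term is nonzero at any $S$, so $|U(S)|\le2\gamma\le1$.

*Assumption 2.* Adding a point changes $y$ by at most one. If it changes $f_I(S)$, then $|S|+1\le2b$, and the change is at most

$$
\frac\gamma b\Big(2+w\cdot\frac1w\Big)\le\frac{6\gamma}{|S|+1}.
$$

At most two intervals are involved, and $12\gamma\le1$.

*Assumption 3.* The four multisets have the same size, so at most one interval is involved, and in that case $|S|<2b$. The four arguments of $g$ have the form $u$, $u+e$, $u+e'$, $u+e+e'$ with $|e|,|e'|\le1/w$. By (10), the mixed difference is at most

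$$
\frac\gamma b\,\frac{\min\{\ell,w\}}{w^2}\sup|g''|\le\gamma b^{-(3/2+\upsilon)}\le|S|^{-(3/2+\upsilon)}.
$$

*Mass.* Fix $s\in I$, $i\in S_0$ and $i'\notin S_0$. Draw $R$ as in (1), and let $Y=|R\cap S_0|-\alpha_0s$. For the utility $f_I$,

$$
D(s)=\frac\gamma b\,\tau_I(s)\,\mathbb E\Big[g\Big(\frac{Y+1}w\Big)-g\Big(\frac Yw\Big)\Big].
$$

The count $|R\cap S_0|$ is hypergeometric, with mean $(s-1)(s_0-1)/(n-2)$ and variance at most $(s-1)/4\le b/2$. Since $|(s_0-1)/(n-2)-\alpha_0|\le1/(n-2)$, we have $|\mathbb EY|\le2$.

By Chebyshev's inequality, $|Y|\le\sqrt b+2$ with probability at least $1/2$. On that event both arguments of $g$ lie in $[-4,4]$, where $g'\ge\cosh^{-2}4$. As $g$ is increasing everywhere, $D(s)\gtrsim\tau_I(s)/(bw)$.

At least half of the sizes in $I$ satisfy $\tau_I(s)\ge\min\{w,\ell/4\}$. Summing over $s\in I$ yields

$$
\Phi(f_I)\gtrsim\frac1m\min\Big\{1,\frac\ell w\Big\}.
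$$

In the three cases, $\ell/w$ equals $h_j/m\ge1$, $m^{-1/2}$ and $m^{-1}$, respectively. These give the stated masses. ∎
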